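\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Exact Solution of Multiclass Queueing Networks:\\ An Explicit Method of Moments and\\ Matching Lower Bounds under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact algorithms for a closed product-form network with $M$ queues, $R$ classes and $N=\sum_r N_r$ jobs work on very large tables. These have about $\prod_r(N_r+1)$ entries in Mean Value Analysis (MVA) and Convolution, $\binom{N+M}{M}$ in RECAL, and $\beta=\binom{M+R}{R}$ in the Method of Moments (MoM). Assuming the Strong Exponential Time Hypothesis (SETH), we prove that no exact algorithm runs in time equal to the $(1-\varepsilon)$th power of any of these sizes times a polynomial, even on networks of ordinary single-server queues. We also give a MoM recursion that solves no linear systems and takes time $\beta$ times a polynomial on every load-independent network. It is therefore optimal in this sense, as are MVA and RECAL.

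Under the same hypothesis we find the exponents in fixed dimension. If queues can be replicated, with multiplicities written in binary, the exact normalizing constant requires time $(M+N)^{R-o(1)}$ for each fixed $R\ge2$, and $N^{M-1-o(1)}$ for each fixed $M\ge3$. For load-dependent queues it requires time $N^{R-o(1)}$ even if an arbitrary polynomial in $M$ is allowed, so the savings of MoM cannot be extended to general load-dependent models.
\end{abstract}

\section{Introduction}
Closed product-form networks \cite{BCMP} have an explicit equilibrium distribution, but their performance indices depend on a normalizing constant that is expensive to evaluate when there are several job classes. Consider a model with $M$ queues and $R$ classes, having $N_r$ jobs in class $r$ and $N$ in total. The Convolution Algorithm \cite{Buz73,ReiK75} and Mean Value Analysis (MVA) \cite{ReiL80} visit all $\prod_r(N_r+1)$ population vectors. RECAL \cite{ConG86} visits up to $\binom{N+M}{M}$ ways of adding replicas to the queues. Each becomes infeasible at moderate sizes, and the search for a cheaper exact method has gone on for about fifty years.

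Casale's Method of Moments (MoM) \cite{Cas06} and its class-oriented variant \cite{CoMoM} took the population out of the exponential factor. They update a basis of roughly
\[
\beta=\binom{M+R}{R}
\]
normalizing constants by solving one linear system per job. The multi-branched MoM \cite{Cas09}, which is our starting point, shrinks these systems by also recursing on models with fewer queues; see also \cite{Cas11}. These methods need regularity conditions on the demands, and they remain costly when $M$ and $R$ grow together \cite{Cas17}. Two questions are left open. How far can such reductions go? Can the same savings be obtained for load-dependent queues?

We answer both questions under the Strong Exponential Time Hypothesis (SETH), a standard assumption on the cost of Boolean satisfiability. On the algorithmic side, we solve the MoM equations in closed form, so that time $\beta$ times a polynomial is enough for every load-independent network (Theorem~\ref{THM:alg}). Our main result is that no exact algorithm of any kind can replace $\beta$, $\prod_r(N_r+1)$ or $\binom{N+M}{M}$ by its $(1-\varepsilon)$th power (Theorem~\ref{THM:main}). When replicated queues are allowed, we obtain the exact exponent $R$ for each fixed number of classes $R\ge2$, and $M-1$ for each fixed number of queues $M\ge 3$ without think times (Theorems~\ref{THM:R} and~\ref{THM:M}). For load-dependent queues, the factor $N^R$ cannot be traded for any polynomial in $M$, even when the service rates are nondecreasing. These lower bounds concern exact evaluation in the worst case. For arbitrary load-dependent rates and $R\ge3$, we show in addition that an estimate within a factor of two requires time $N^{R/2-o(1)}$ (Theorem~\ref{THM:approx}).

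The idea behind the lower bounds is to read a normalizing constant modulo a prime $p$. If the populations are multiples of $q-1$, where $q$ is a power of $p$, normalizing constants add up to a sum over all points of the finite space $\F_q^R$. Each class then carries $\log_2q$ Boolean variables, and each group of queues with proportional demands tests one linear form in them. The size of the network exceeds $q$ per class by a factor that is only polylogarithmic in $q$, which is why the bounds are tight.

Earlier hardness results in this area include the \#P-completeness of normalizing constants of loss networks \cite{LouMK94} and the hardness of integrating polynomials over a simplex of growing dimension \cite{Bal11}. For the closely related permanent, a conditional bound $2^{\Omega(n)}$ is proved in \cite{Del14}, and tight bounds under SETH for graphs of small treewidth or cliquewidth in \cite{CurM16}. We know of no earlier lower bound that matches the exponent of a queueing algorithm. We use several classical devices: power sums over finite fields as in the Chevalley--Warning theorem, reductions by interpolation \cite{Val79}, isolation \cite{MVV87}, and Hensel lifting. Our recursion uses the equations of \cite{Cas09} and is akin to the contiguity relations of hypergeometric integrals, which were applied to generic contingency table models in \cite{GotM16,Tac18}.

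Section~\ref{SEC:background} fixes the notation, and Section~\ref{SEC:example} shows both ideas on small models. Section~\ref{SEC:explicit} derives the recursion, Section~\ref{SEC:complexity} proves the lower bounds, and Section~\ref{SEC:conclusions} lists what remains open.

\section{Background}
\label{SEC:background}
Queue $k$ has demands $\vec D_k=(D_{k,1},\dots,D_{k,R})$ and is present in $m_k\ge1$ identical copies. Class $r$ has think time $Z_r$. Demands and think times are nonnegative rationals, and different queues may have equal demands. We write $\vec 1_j$ for a unit vector and $[z^{\vec N}]$ for the coefficient of $z_1^{N_1}\cdots z_R^{N_R}$. The normalizing constant of a load-independent network is
\begin{equation}
\label{EQU:gf}
G(\vec m,\vec N)=[z^{\vec N}]\;e^{\vec Z\cdot\vec z}\prod_{k=1}^M(1-\vec D_k\cdot\vec z)^{-m_k}.
\end{equation}
This formula defines $G$ for all integer vectors $\vec m$ and $\vec N$, with $G=0$ if some $N_r$ is negative. Mean performance indices are ratios of such constants. For example, the class-$r$ throughput is $G(\vec m,\vec N-\vec1_r)/G(\vec m,\vec N)$.

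Let $x_1,\dots,x_M$ be independent gamma variables of shapes $m_1,\dots,m_M$, so that $\E x_k^j=(m_k)_j=m_k(m_k+1)\cdots(m_k+j-1)$. Then (\ref{EQU:gf}) is equivalent to the integral form \cite{McKM82}
\begin{equation}
\label{EQU:int}
G(\vec m,\vec N)=\E\prod_{r=1}^R\frac{(Z_r+\sum_kD_{k,r}x_k)^{N_r}}{N_r!}.
\end{equation}

A \emph{load-dependent} queue is given by a table of positive weights $\gamma_k(0)=1,\gamma_k(1),\dots,\gamma_k(N)$. Its service rate with $j$ jobs present is $\gamma_k(j-1)/\gamma_k(j)$. A network of such queues has
\begin{equation}
\label{EQU:ld}
G(\vec N)=[z^{\vec N}]\prod_{k=1}^M\sum_{j=0}^N\gamma_k(j)(\vec D_k\cdot\vec z)^j .
\end{equation}
Queues are load-independent unless stated otherwise. We denote by $w$ the largest bit length of a number in the input, and by $\poly$ a polynomial of constant degree in $M$, $R$, $N$ and $w$.

\subsection{Computational Solution}
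Multiplying the series in (\ref{EQU:gf}) by $1-\vec D_k\cdot\vec z$, or differentiating it in $z_r$, gives
\begin{align}
G(\vec m,\vec N)&=G(\vec m-\vec1_k,\vec N)+\sum_{r}D_{k,r}G(\vec m,\vec N-\vec1_r),\label{EQU:gce}\\
(N_r+1)G(\vec m,\vec N+\vec1_r)&=Z_rG(\vec m,\vec N)+\sum_km_kD_{k,r}G(\vec m+\vec1_k,\vec N).\label{EQU:pc}
\end{align}
Following \cite{Cas09}, we call (\ref{EQU:gce}) the generalized convolution expression (GCE) and (\ref{EQU:pc}) the population constraint (PC). Convolution iterates the first and RECAL the second. MoM collects instances of both in a linear system whose order is about $R\binom{M+R-1}{R}=\beta MR/(M+R)$.

\subsection{Hypothesis and Tools}
A $\kappa$-CNF is a conjunction of clauses with at most $\kappa$ literals each. We use SETH \cite{ImpP01} in its randomized form: for every $\delta>0$ there is a $\kappa$ such that no bounded-error algorithm decides the satisfiability of $\kappa$-CNFs on $n$ variables in time $O(2^{(1-\delta)n})$. Our lower bounds then apply to bounded-error algorithms as well.

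Polynomial multiplication, series inversion and multipoint evaluation modulo an integer take quasi-linear time, and so does interpolation over $\F_p$ \cite{GatG13}. For a polynomial $g(s)=\sum_ig_is^i$ we use the finite difference
\begin{equation}
\label{EQU:diff}
\Delta^jg(0)=\sum_{l=0}^j(-1)^{j-l}\binom jl g(l)=j!\,\Bigl(g_j+\sum_{i>j}\genfrac\{\}{0pt}{}{i}{j}g_i\Bigr),
\end{equation}
where the Stirling numbers $\genfrac\{\}{0pt}{}{i}{j}$ are integers.

\section{Motivating Example}
\label{SEC:example}
Take $M=R=2$ with $D_{1,1}$ and $D_{2,1}$ positive and distinct. Let superscripts list the queues that receive one more replica, and let subscripts list the classes that lose a job. We keep the $\beta=6$ constants $G$, $G^1_1$, $G^1_2$, $G^2_1$, $G^2_2$ and $G^{1,2}_{1,2}$. The GCE gives three more:
\begin{align*}
G^k&=G+D_{k,1}G^k_1+D_{k,2}G^k_2\qquad(k=1,2),\\
(D_{1,1}-D_{2,1})G^{1,2}_1&=D_{1,1}G^1_1-D_{2,1}G^2_1+(\det D)\,G^{1,2}_{1,2}.
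\end{align*}
The second line combines two GCEs so that the unwanted constant $G^{1,2}_{1,1}$ cancels. Now add a job of class $2$ and mark the new constants with a hat. Three of them are already known, since $\hat G^k_2=G^k$ and $\hat G^{1,2}_{1,2}=G^{1,2}_1$. The constant $\hat G$ follows from one PC. Two PCs, combined so that $G^{1,1}_1$ cancels, give
\[
(N_2+1)D_{1,1}\hat G^1_1=(Z_2D_{1,1}-Z_1D_{1,2})G^1_1+N_1D_{1,2}G^1+m_2(\det D)\,G^{1,2}_1,
\]
and $\hat G^2_1$ is symmetric. Section~\ref{SEC:explicit} shows that minors of $D$ perform these cancellations in every model.

\subsection{Normalizing Constants as Sums over a Finite Field}
In a field with $q$ elements, $\sum_{u\in\F_q}u^j$ equals $-1$ if $j$ is a positive multiple of $q-1$, and $0$ otherwise. Hence every polynomial $P$ in $d$ variables satisfies
\begin{equation}
\label{EQU:sum}
\sum_{\vec z\in\F_q^d}P(\vec z)=(-1)^d\Lambda(P),\qquad\text{where}\quad
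\Lambda(P)=\sum_{\nu_1,\dots,\nu_d\ge1}[z^{(q-1)\vec\nu}]P .
\end{equation}
Consider three load-dependent queues with demands $(1,0)$, $(0,1)$ and $(1,1)$, whose weight series are congruent modulo $3$ to $1+u$, $1+u$ and $1+2u^2$. By (\ref{EQU:ld}) and (\ref{EQU:sum}), at population $(2,2)$,
\[
G\equiv\sum_{\vec z\in\F_3^2}(1+z_1)(1+z_2)\bigl(1+2(z_1+z_2)^2\bigr)\equiv1\pmod3 .
\]
The only nonzero term comes from the unique solution of $z_1\ne2$, $z_2\ne2$, $z_1+z_2=0$. The constant has thus searched a space of nine points, and nine is also the number of population vectors that MVA visits. Section~\ref{SEC:complexity} keeps these two numbers close for arbitrary formulas and removes the need for load dependence.

\section{The Explicit Method of Moments}
\label{SEC:explicit}
Let the index $j$ range over the disjoint union of the queues and the classes, and let $\vec d_j\in\mathbb Q^M$ be the corresponding column of the $M\times(M+R)$ matrix $[\,\mathrm{Id}\mid D\,]$. Put $(a_j,\zeta_j)=(m_k,0)$ if $j$ is queue $k$, and $(a_j,\zeta_j)=(N_r,Z_r)$ if $j$ is class $r$. For a set $A$ of indices define
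\[
G_A=G\Bigl(\vec m+\sum_{\text{queues }k\notin A}\vec1_k,\;\vec N-\sum_{\text{classes }r\in A}\vec1_r\Bigr).
\]
A \emph{base} is a set $B$ of $M$ indices whose columns are independent. The algorithm stores $G_B$ for all bases, which is at most $\beta$ numbers. The base formed by all the queues gives $G(\vec m,\vec N)$ itself.

For a set $I$ of $M-1$ indices, let $\det_I(\vec u)$ be the determinant of the columns in $I$ followed by $\vec u$. Let $\vec e=(1,\dots,1)$. We call the demands \emph{regular} if $\det_I(\vec e)\ne0$ whenever the columns in $I$ are independent.

\begin{theorem}
\label{THM:alg}
Let $N\ge1$. For regular demands, $G(\vec m,\vec N)$ can be computed with $O(\min\{M,R\}\,\beta N)$ arithmetic operations on $O(\beta)$ stored numbers. For arbitrary demands, $N+1$ runs on regular demands suffice. In both cases the exact value is obtained in $\beta\cdot\poly$ bit operations.
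\end{theorem}
\begin{proof}
At $\vec N=\vec0$, the constant $G_B$ is $1$ for the base of all queues and $0$ for the other bases. We show how to add a job of class $r$, writing $\hat G_B$ for the new values.

Let $I$ be a set of $M-1$ indices with independent columns. The $M$ GCEs of the model that defines $G_I$ form the vector identity $G_I\vec e=\sum_lG_I^{(l)}\vec d_l$. Here $G_I^{(l)}$ is the constant of that model with one replica of queue $l$, or one job of class $l$, removed. For $l\notin I$ it equals $G_{I\cup\{l\}}$. Applying $\det_I$ cancels the terms with $l\in I$ and leaves
\begin{equation}
\label{EQU:step1}
{\det}_I(\vec e)\,G_I=\sum_{l\notin I}{\det}_I(\vec d_l)\,G_{I\cup\{l\}}.
\end{equation}
A coefficient on the right is nonzero only if $I\cup\{l\}$ is a base. For regular demands, (\ref{EQU:step1}) therefore gives $G_I$ from the stored values.

Let $B$ be a base. If $r\in B$, then $\hat G_B=G_{B\setminus\{r\}}$ by definition. Suppose $r\notin B$, and let $(\vec m',\vec N')$ be the model that defines $G_B$. For queues $k$ and classes $s$ put
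\[
h_k=m'_kG(\vec m'+\vec1_k,\vec N'),\qquad h_s=(N'_s+1)G(\vec m',\vec N'+\vec1_s)-Z_sG_B .
\]
The PCs say that $h_s=\sum_kD_{k,s}h_k$. Thus $h_j$ is a linear function of $\vec d_j$, the same for all indices $j$. For $j\in B$ we have $h_j=a_jG_{B\setminus\{j\}}-\zeta_jG_B$, while $h_r=(N_r+1)\hat G_B-Z_rG_B$. By Cramer's rule, $\vec d_r=\sum_{j\in B}c_j\vec d_j$ with $c_j=\det_{B\setminus\{j\}}(\vec d_r)/\det_{B\setminus\{j\}}(\vec d_j)$. Hence
\begin{equation}
\label{EQU:step2}
(N_r+1)\hat G_B=Z_rG_B+\sum_{j\in B}c_j\bigl(a_jG_{B\setminus\{j\}}-\zeta_jG_B\bigr).
\end{equation}

Equation (\ref{EQU:step1}) is needed only for the at most $\beta M/(M+R)$ sets $I$ that avoid $r$, and it has $R+1$ terms. Equation (\ref{EQU:step2}) is needed for at most $\beta R/(M+R)$ bases, and it has $O(M)$ terms. Each $\det_I(\vec d_l)$ with $l\notin I$ is, up to sign, one of the $\beta$ minors of $D$, counting the empty minor. Also, $\det_I(\vec e)$ is a signed sum of at most $R+1$ of them. Laplace expansion in order of increasing size gives all the minors in $O(\min\{M,R\}\beta)$ operations. This proves the first claim. All stored numbers are minors or normalizing constants, so they have polynomial length.

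For arbitrary demands, rescale each class so that $D$ is an integer matrix, and replace $D_{k,r}$ by $D_{k,r}+tk^r$. Each $\det_I(\vec e)$ becomes an integer polynomial in $t$. Up to sign, its leading coefficient is a minor of the matrix $(k^r)$ with $1\le k\le M$ and $0\le r\le R$. This is a generalized Vandermonde determinant with distinct positive nodes, so it is nonzero. By Cauchy's bound on roots, the demands are regular for all $t$ beyond a computable integer of polynomial length. Since $G$ has degree at most $N$ in $t$, we evaluate it at $N+1$ such integers and interpolate to $t=0$.
\end{proof}

\section{Computational Complexity}
\label{SEC:complexity}
We first treat models in which $M$ and $R$ grow together, which are the target of \cite{Cas09}. We then fix one of the two.

\subsection{Many Queues and Many Classes}
The following lemma lets us replace an arbitrary polynomial by a product of linear factors with positive parameters. For $\vec\rho\in\Z^h$, let $\mathbf e(\vec\rho)\in\Z^h$ be the vector of its elementary symmetric functions of degrees $1,\dots,h$.

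\begin{lemma}
\label{LEM:split}
Let $\Phi(\vec y_1,\dots,\vec y_K)$, with $\vec y_i\in\Z^{h_i}$, be an integer polynomial of degree at most $T$ whose coefficients have absolute sum at most $2^T$. Given $T$ and an integer point $\vec y$, the value $\Phi(\vec y)$ can be computed from $T+1$ values $\Phi(\mathbf e(\vec\rho_1),\dots,\mathbf e(\vec\rho_K))$ in which all $\vec\rho_i$ have positive integer entries. The reduction takes time polynomial in $T$ and the length of $\vec y$.
\end{lemma}
\begin{proof}
Choose a prime $\ell>\max_ih_i$ and put $\vec y_i(s)=(1-s)\,\mathbf e(1,\dots,h_i)+s\vec y_i$. Let $s\in\{0,\ell,\dots,T\ell\}$. The monic polynomial whose lower coefficients are $\vec y_i(s)$ is congruent to $\prod_{a=1}^{h_i}(u+a)$ modulo $\ell$, and this product has distinct roots. For any $E$, Hensel lifting therefore gives $\vec\rho_i$ with entries in $\{1,\dots,\ell^E\}$ and $\mathbf e(\vec\rho_i)\equiv\vec y_i(s)\pmod{\ell^E}$. Thus one value of the permitted kind determines $\Phi(\vec y(s))$ modulo $\ell^E$. A polynomially large $E$ makes $\ell^E>2|\Phi(\vec y(s))|$, so the integer itself is determined. Finally, $\Phi(\vec y(s))$ has degree at most $T$ in $s$, and we interpolate to $s=1$.
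\end{proof}

\begin{theorem}
\label{THM:main}
Assume SETH. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold for load-independent networks with integer data and $\vec m=(1,\dots,1)$.
\begin{enumerate}
\item[(a)] No algorithm computes $G$ in time $\max\{\beta,\prod_r(N_r+1)\}^{1-\varepsilon}\cdot\poly$, even if $\vec Z=\vec0$, $M\le CR$ and all $N_r\le C$.
\item[(b)] No algorithm computes $G$ in time $\max\{\beta,\binom{N+M}{M}\}^{1-\varepsilon}\cdot\poly$, even if $R\le CM$ and all $N_r\le1$.
\end{enumerate}
The same bounds hold for computing the throughputs exactly.
\end{theorem}
\begin{proof}
Let $\kappa$ be given by SETH for $\delta=\varepsilon/4$, and put $\eta=\varepsilon/10$. The Sparsification Lemma \cite{IPZ01} writes a $\kappa$-CNF on $n$ variables as a disjunction of at most $2^{\eta n}$ $\kappa$-CNFs with $O(n)$ clauses each, in time $2^{\eta n}n^{O(1)}$. In each of these, at most $\eta n$ variables occur in more than $A$ clauses, for a constant $A=A(\kappa,\eta)$. We try all values of those variables. It remains to decide at most $2^{2\eta n}$ formulas in which every variable occurs at most $A$ times. Fix one of them. We may assume that each clause is nonempty and involves distinct variables.

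\emph{Step 1: a sum over a finite field.}
Let $b$ be a large constant, $q=2^b$ and $d=\lceil n/b\rceil$. After adding dummy variables, an assignment is a point $\vec z\in\F_q^d$, with $b$ variables in each coordinate. For every clause and every nonempty subset of its literals, consider the parity of their truth values. This is a nonconstant $\F_2$-affine function of $\vec z$. It therefore equals $\mathrm{Tr}(\vec c\cdot\vec z)$ plus a constant, where $\mathrm{Tr}$ is the trace to $\F_2$ and $\vec c\in\F_q^d$ has between $1$ and $\kappa$ nonzero entries.

Let $S(\vec z)$ be the number of these parities that vanish. A clause with $j$ literals contributes $2^{j-1}-1$ if it is true and $2^j-1$ if it is false. Hence $S\ge S_0$ for a known integer $S_0$, with equality exactly at the satisfying assignments.

Choose $\omega_r(u)$ independently and uniformly in $\{1,\dots,2dq\}$, for $r\le d$ and $u\in\F_q$. Put $\Omega=2d^2q+1$ and
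\[
\Psi(t)=\sum_{\vec z\in\F_q^d}t^{\,\Omega S(\vec z)+\sum_r\omega_r(z_r)}\in\F_2[t].
\]
If the formula is unsatisfiable, $\Psi$ has no monomial of degree below $\Omega(S_0+1)$. If it is satisfiable, the Isolation Lemma \cite{MVV87} says that, with probability at least $1/2$, a unique satisfying assignment minimizes $\sum_r\omega_r(z_r)$. Then $\Psi$ has such a monomial. So it suffices to compute $\Psi$ for polynomially many choices of the weights.

Each summand of $\Psi$ is a product with one factor for each parity and one for each coordinate, and each factor depends on a single linear form in $\vec z$. By interpolation over $\F_q$, the summand is the value of
\[
P(\vec z)=\prod_{i=1}^KF_i(\vec c_i\cdot\vec z),
\]
where $F_i\in\F_q[t][u]$ has degree less than $q$ in $u$, and $F_i(0)$ is a power of $t$. Every coordinate lies in the support of at most $\Gamma=2^\kappa Ab+1$ of the vectors $\vec c_i$. Thus $K\le\Gamma d$, and $P$ has degree at most $n_0=\Gamma(q-1)$ in each variable. By (\ref{EQU:sum}), $\Psi=\Lambda(P)$.

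\emph{Step 2: lifting to the integers.}
Write $\F_q$ as a quotient of $\Z[X]$. Lift every field element in the $F_i$ and the $\vec c_i$ to a polynomial in $X$ of degree less than $b$ with coefficients $0$ and $1$. Then $\Lambda(P)$ becomes an element of $\Z[X,t]$ of degree $n^{O(1)}$ that reduces to $\Psi$. We recover it by interpolation from $n^{O(1)}$ pairs $(X,t)$ of positive integers of size $n^{O(1)}$. It now suffices to compute $\Lambda(P)$ when the $\vec c_i$ are nonnegative integer vectors with the same supports as before, and $F_i\in\Z[u]$ has degree less than $q$ and $F_i(0)>0$. All numbers have $n^{O(1)}$ bits.

\emph{Step 3: networks with $d$ classes.}
Let $\vec N=(n_0,\dots,n_0)$ and $Q(u)=\sum_{j=0}^{\Gamma-1}u^{j(q-1)}$. Then
\[
\Lambda(P)=[z^{\vec N}]\,P(\vec z)\prod_{r=1}^dQ(z_r).
\]
Count the factors $Q(z_r)$ among the $F_i(\vec c_i\cdot\vec z)$. Multiply $\vec z$ by $\prod_iF_i(0)$, and divide each factor by its constant term. This changes the coefficient by a known nonzero factor and puts each $F_i$ in $1+u\Z[u]$.

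Since $\vec c_i$ has at most $\kappa$ nonzero entries, only $F_i$ modulo $u^{h+1}$ matters, where $h=\kappa n_0$. Define integers $y_{i,j}$ by $1/F_i(u)\equiv1+\sum_{j=1}^hy_{i,j}(-u)^j\pmod{u^{h+1}}$. The required coefficient is
\[
\Phi(\vec y)=[z^{\vec N}]\prod_i\Bigl(1+\sum_{j=1}^hy_{i,j}(-\vec c_i\cdot\vec z)^j\Bigr)^{-1}.
\]
This is an integer polynomial in $\vec y$ of degree at most $N$, and it satisfies the hypothesis of Lemma~\ref{LEM:split} with $T=n^{O(1)}$. At $\vec y_i=\mathbf e(\vec\rho_i)$ its value is
\[
[z^{\vec N}]\prod_i\prod_{a=1}^h(1-\rho_{i,a}\,\vec c_i\cdot\vec z)^{-1}.
\]
By (\ref{EQU:gf}), this is the normalizing constant of a network whose queues have demands $\rho_{i,a}\vec c_i$. It has $R=d$, $M\le Cd$ and $N_r\le C$, where $C=(\Gamma+1)\kappa n_0$.

\emph{Step 4: networks with $d$ queues.}
Return to the polynomial $P$ of Step 2, and let $x_1,\dots,x_d$ be independent exponential variables of mean $1$. The moment matrix $((i+j)!)_{0\le i,j\le n_0}$ is positive definite. So there are an integer $\lambda\ge1$ and a polynomial $Q'\in\Z[u]$ of degree at most $n_0$ with the following property: for $0\le j\le n_0$, $\E[x_1^jQ'(x_1)]$ equals $\lambda$ if $j$ is a positive multiple of $q-1$, and $0$ otherwise. Hence
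\[
\lambda^d\Lambda(P)=\E\Bigl[P(\vec x)\prod_{k=1}^dQ'(x_k)\Bigr].
\]
Count the factors $Q'(x_k)$ among the $F_i(\vec c_i\cdot\vec x)$. Take out constant factors and signs, so that $F_i$ has degree $h_i\ge1$ and leading coefficient $\theta_i>0$. Then $\theta_i^{h_i-1}F_i(\vec c_i\cdot\vec x)$ is a monic integer polynomial in $u_i=\theta_i\vec c_i\cdot\vec x$. Up to a known factor, we must evaluate
\[
\Phi(\vec y)=\E\prod_i\Bigl(u_i^{h_i}+\sum_{j=1}^{h_i}y_{i,j}u_i^{h_i-j}\Bigr)
\]
at an integer point. Lemma~\ref{LEM:split} applies again with $T=n^{O(1)}$. At $\vec y_i=\mathbf e(\vec\rho_i)$ the value is $\E\prod_{i,a}(\rho_{i,a}+u_i)$. By (\ref{EQU:int}), this is the normalizing constant of a network in which class $(i,a)$ has one job, think time $\rho_{i,a}$ and demands $\theta_i\vec c_i$. It has $M=d$ and $R=N\le K(q-1)+dn_0\le2n_0d\le Cd$.

\emph{Step 5: the running time.}
The maximum in (a) for the networks of Step 3, and the maximum in (b) for those of Step 4, are at most $(e(C+1))^d$. We have $C=O(b^22^b)$, with a constant that depends only on $\kappa$ and $A$. Fix $b$ so large that $e(C+1)\le2^{(1+\varepsilon/2)b}$. Either algorithm would then decide the original formula in time
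\[
2^{2\eta n}\,2^{(1-\varepsilon)(1+\varepsilon/2)(n+b)}\,n^{O(1)}=O(2^{(1-\varepsilon/4)n}),
\]
contrary to the choice of $\kappa$. Finally, $1/G$ is the product of $N$ throughputs, obtained by adding the jobs one at a time. The intermediate networks satisfy the same restrictions, which proves the last statement.
\end{proof}

The constants in this proof are integers of polynomial length. Theorem~\ref{THM:main} therefore also covers methods that return $G$ with relative error $\delta$ at a cost polynomial in $\log(1/\delta)$.

\subsection{A Fixed Number of Classes}
When $R$ is fixed, the polynomial overhead of the last proof is too large. We avoid it by working in a prime field and extracting only residues.

An instance of the \emph{histogram problem in dimension $d$} consists of a prime $p$, nonzero vectors $\vec c_1,\dots,\vec c_K\in\F_p^d$, and tables $f_i:\F_p\to\Z_{\ge0}$. We require $\sum_i\max f_i\le H$ and $p>K+H+1$, where $H\ge1$ is given. Put
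\[
S(\vec z)=\sum_{i=1}^Kf_i(\vec c_i\cdot\vec z).
\]
The task is to find, modulo $p$, the number of points $\vec z\in\F_p^d$ at which $S$ takes each of the values $0,\dots,H$. For fixed $d$, a quantity is called \emph{small} if it is bounded by a polynomial in $K$, $H$ and $\log p$. We identify $\F_p$ with $\{0,\dots,p-1\}$.

\begin{lemma}
\label{LEM:hist}
Assume SETH. For fixed $d\ge2$ and $\varepsilon\in(0,1]$, the histogram problem cannot be solved in time $p^{d-\varepsilon}$ times a small factor.
\end{lemma}
\begin{proof}
Fix $\kappa$, and take a $\kappa$-CNF with $n$ variables and $L=n^{O(1)}$ clauses. Let $b=\lceil\log_2n\rceil$, $B=2^{b+1}$ and $J=\lceil n/(db)\rceil$. By Bertrand's postulate there are $d$ primes in $(B^J,2^dB^J]$. Each has size $2^{n/d+o(n)}$, and a sie finds them within the same bound. Let $p$ be one of them.

After padding, an assignment consists of $d$ blocks, each made of $J$ digits $\delta_1,\dots,\delta_J\in\{0,\dots,2^b-1\}$. Encode a block by the \emph{codeword}
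\[
z=\Bigl\lceil p\sum_{j=1}^J2\delta_jB^{-j}\Bigr\rceil\in\F_p .
\]
The fractional part of $B^{j-1}z/p$ lies in the arc $[2\delta_j/B,(2\delta_j+1)/B)$. Indeed, the later digits contribute at most $B^{-1}-B^{j-1-J}$, and the rounding contributes less than $B^{j-1-J}$. These arcs are separated by gaps of length $1/B$ on the circle $\mathbb R/\Z$. In particular, the encoding is injective.

Consider a literal stored in digit $j$ of block $r$. On codewords, the indicator that it is false equals $\varphi(B^{j-1}z_r/p)$ for a piecewise linear, $B$-Lipschitz function $\varphi:\mathbb R/\Z\to[0,1]$. The Fej\'er mean of $\varphi$ of order $T$ also takes values in $[0,1]$, and it differs from $\varphi$ by $O(B\log T/T)$. Choose $T=n^{O(1)}$ so that this error is at most $1/(8\kappa L)$.

Multiply these means within each clause, and add over the clauses. On codewords, the result is within $1/8$ of the number $U$ of violated clauses. It expands into $K_0\le L(2T+1)^\kappa$ terms
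\[
\mathrm{Re}\bigl(a\exp(2\pi\mathrm i\,\vec c\cdot\vec z/p)\bigr),\qquad|a|\le1,\quad\vec c\in\F_p^d .
\]
For each term, let $f(u)$ be an integer within $1$ of $8K_0\bigl(2+\mathrm{Re}(a\exp(2\pi\mathrm iu/p))\bigr)$. The sum of these tables never exceeds $25K_0^2$. On codewords it is within $2K_0$ of $16K_0^2+8K_0U$, and so it determines $U$. For each coordinate, add a table that is $0$ on codewords and $26K_0^2$ elsewhere. Tables with $\vec c=\vec0$ contribute a constant, which we absorb into one of the others.

This instance has $K,H=n^{O(1)}$ and is built in time $p\,n^{O(1)}$. Its histogram gives, modulo $p$, the number of assignments with each value of $U$. These numbers are at most $2^{dbJ}$, which is less than the product of the $d$ primes. The Chinese remainder theorem therefore recovers them. The supposed algorithm would decide the formula in time $2^{(1-\varepsilon/d)n+o(n)}$ for every $\kappa$, contrary to SETH.
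\end{proof}

The proof also finds the least number of violated clauses. Thus Lemma~\ref{LEM:hist}, and with it Theorems~\ref{THM:R} and~\ref{THM:M}, also holds under the alternative assumption that MAX-3-SAT cannot be solved in time $O(2^{(1-\delta)n})$ for any $\delta>0$.

\begin{theorem}
\label{THM:R}
Assume SETH, and fix $R\ge2$, $\varepsilon>0$ and $c>0$. Consider networks with $R$ classes, integer data and no think times.
\begin{enumerate}
\item[(a)] For load-dependent queues with nondecreasing rates, no algorithm computes $G$ in time $O(N^{R-\varepsilon}(Mw)^c)$.
\item[(b)] For load-independent queues with multiplicities written in binary, no algorithm computes $G$ in time $O((M+N)^{R-\varepsilon}w^c)$.
\end{enumerate}
Both statements hold even if $G$ is required only modulo a given $w$-bit integer.
\end{theorem}
\begin{proof}
We may take $\varepsilon\le1$. We reduce the histogram problem in dimension $R$ to a small number of networks. In each of them, $w$ is small and $N$ is at most $p$ times a small factor. The number $M$ is small in (a), and at most $p$ times a small factor in (b). The reductions themselves take time $p$ times a small factor. Lemma~\ref{LEM:hist} then gives the result.

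(a) The histogram is the list of coefficients of $\Psi(t)=\sum_{\vec z}t^{S(\vec z)}\in\F_p[t]$. It suffices to evaluate $\Psi$ at $t=1,\dots,H+1$. Fix $t$, and let $F_i(u)=\sum_jF_{i,j}u^j$ be the polynomial of degree less than $p$ that interpolates $t^{f_i(u)-f_i(0)}$ on $\F_p$. By (\ref{EQU:sum}),
\[
\Psi(t)=(-1)^Rt^{S(\vec0)}\sum_{\vec\nu\in\{1,\dots,K\}^R}[z^{(p-1)\vec\nu}]\prod_{i=1}^KF_i(\vec c_i\cdot\vec z).
\]
For $\vec N=(p-1)\vec\nu$, take $K$ queues with demands $\vec c_i$ and weights
\[
\gamma_i(j)=F_{i,j}+p\,j(2N-j),\qquad0\le j\le N .
\]
By (\ref{EQU:ld}), their normalizing constant is congruent modulo $p$ to the required coefficient. The weights are positive and $\gamma_i(0)=1$. Their second differences are at most $2(p-1)-2p<0$. They are thus concave, hence log-concave, and the rates are nondecreasing.

(b) The possible values of $S$ are distinct modulo $p$. The histogram is therefore determined, through a Vandermonde system, by the moments $\sum_{\vec z}(S(\vec z)-S(\vec0))^j$ modulo $p$ for $0\le j\le H$. The moment of order $0$ vanishes.

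Let $\phi_i\in u\Z[u]$ have degree less than $p$ and interpolate $f_i(u)-f_i(0)$ modulo $p$. Put $Y(\vec z)=\sum_i\phi_i(\vec c_i\cdot\vec z)\in\Z[\vec z]$. By (\ref{EQU:sum}), it suffices to find
\[
\sigma_j=[z^{\vec N}]\,Y^j\pmod p
\]
for $1\le j\le H$ and $\vec N=(p-1)\vec\nu$, with $\vec\nu\in\{1,\dots,j\}^R$. Fix $j$ and $\vec N$.

We first write $N!\,\phi_i$ as an integer combination of logarithms. Let $\mathcal L_i$ be the linear functional on polynomials of degree less than $N$ given by $\mathcal L_i(u^{l-1})=l\,[u^l]\phi_i$. For $1\le a\le N$ define the integer
\[
W_{i,a}=(-1)^{N-a}\binom Na\,\mathcal L_i\Bigl(\prod_{1\le a'\le N,\;a'\ne a}(u-a')\Bigr).
\]
Applying $\mathcal L_i$ to the Lagrange formula for $u^{l-1}$ on the nodes $1,\dots,N$ gives $\sum_aW_{i,a}a^l=N!\,l\,[u^l]\phi_i$ for $1\le l\le N$. Equivalently,
\[
-\sum_{a=1}^NW_{i,a}\log(1-au)\equiv N!\,\phi_i(u)\pmod{u^{N+1}}.
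\]

Take $KN$ queues, where queue $(i,a)$ has demands $a\vec c_i$ and multiplicity $spW_{i,a}$ for an integer $s$. Some multiplicities may be negative or zero for now. With $\tau=p\,N!$, formula (\ref{EQU:gf}) gives the normalizing constant
\[
g(s)=[z^{\vec N}]\exp(s\tau Y)=\sum_{l=0}^N\frac{\tau^l\sigma_l}{l!}\,s^l,
\]
where $\sigma_l=[z^{\vec N}]Y^l$ is an integer. For $j<l\le N$, the number $\tau^{l-j}/l!$ is an integer multiple of $p$. By (\ref{EQU:diff}),
\[
\Delta^jg(0)\equiv\tau^j\sigma_j\pmod{p\,\tau^j}.
\]
Let $p^v$ be the exact power of $p$ in $N!$, so that $v\le N/(p-1)\le Rj$. It follows that $\sigma_j$ modulo $p$ is determined by $g(0),\dots,g(j)$ modulo $p^E$, where $E=j(v+1)+1$ is small.

It remains to make the multiplicities positive and short. Expanding $(1-u)^{-m}=\sum_l(m)_lu^l/l!$ shows that $N!\,G$ is an integer polynomial in the multiplicities. Hence $G$ modulo $p^E$ depends only on the multiplicities modulo $p^{E+v}$. We replace each by its representative in $\{1,\dots,p^{E+v}\}$.

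These representatives can be computed quickly. If $\prod_{a=1}^N(u-a)=\sum_hb_hu^h$, the last factor in $W_{i,a}$ is the value at $u=a$ of
\[
\sum_{1\le l\le h\le N}\mathcal L_i(u^{l-1})\,b_h\,u^{h-l}.
\]
All $N$ values need one product tree, one multiplication and one multipoint evaluation modulo $p^{E+v}$. The binomial coefficients are obtained by tracking powers of $p$ and unit parts separately. The total time is $N$ times a small factor.
\end{proof}

By Theorem~\ref{THM:alg}, load-independent networks can be solved in time $f(M,R)\cdot\poly$. The reduction in part (a) also shows that, for load-dependent networks, no choice of $f$ will do.

\begin{corollary}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic algorithm computes $G$ for load-dependent networks with nondecreasing rates in time $f(M,R)\cdot\poly$, for any computable $f$.
\end{corollary}
\begin{proof}
Deciding whether a graph on the vertices $\{0,\dots,n-1\}$ has a clique of size $R$ is W[1]-hard \cite{DowF99}. Take a prime $p>n^2+R^2+R+1$. For each $r$, use a table on $z_r$ that is $0$ at vertices and $1$ elsewhere. For each pair $r<s$, use a table on $z_r+nz_s$ that is $0$ at the codes of adjacent pairs and $1$ elsewhere. Then $S$ vanishes exactly at the ordered cliques, and $K=H=R(R+1)/2$. There are at most $n^R$ such cliques, so $R$ primes determine their number. Now apply the reduction in Theorem~\ref{THM:R}(a), which has $M=K$ and $N\le RKp$.
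\end{proof}

\subsection{A Fixed Number of Queues}
\begin{theorem}
\label{THM:M}
Assume SETH, and fix $M\ge3$, $\varepsilon>0$ and $c>0$. No algorithm computes $G$ in time $O(N^{M-1-\varepsilon}w^c)$ for networks with $M$ load-independent queues, multiplicities at most $N+1$, integer demands, one job per class and no think times. This holds even if $G$ is required only modulo a given $w$-bit integer.
\end{theorem}
\begin{proof}
Take $\varepsilon\le1$ and a histogram instance in dimension $d=M-1$. As before, it suffices to compute $\Psi(t)=\sum_{\vec z}t^{S(\vec z)}$ for a given $t\in\F_p$. Number the queues $0,\dots,d$ and write $\vec x=(x_0,\vec x')$. Choose $\omega_{i,a}\in\{0,\dots,p-1\}$ with $\omega_{i,a}\equiv-t^{f_i(-a)}\pmod p$, and define
\[
\Pi_s(\vec x)=\prod_{i=1}^K\prod_{a=0}^{p-1}\bigl(\vec c_i\cdot\vec x'+(a+s\,\omega_{i,a})x_0\bigr),\qquad\Pi=[s^K]\Pi_s .
\]
Both are homogeneous of degree $Kp$ in $\vec x$ and have integer coefficients.

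Evaluate $\Pi_s$ modulo $p$ at $(1,\vec z)$. For each $i$, exactly one of the $p$ factors has no constant term in $s$, namely the one with $a\equiv-\vec c_i\cdot\vec z$. By Wilson's theorem, the constant terms of the others multiply to $-1$. The product over $a$ is thus $s\,t^{f_i(\vec c_i\cdot\vec z)}+O(s^2)$, and $\Pi(1,\vec z)\equiv t^{S(\vec z)}$. By (\ref{EQU:sum}), $(-1)^d\Psi(t)$ is a sum of at most $K^d$ coefficients $[x^{\vec\alpha}]\Pi$. We show how to obtain one of them modulo $p$.

Write $|\cdot|$ for the sum of the entries of a vector, and let $\vec e$ be the all-ones vector. Put $\sigma_k=\lfloor\alpha_k/p\rfloor$, so that $|\vec\sigma|\le K$. Define $\vec\rho\ge\vec0$ by $\vec\alpha+\vec\rho=p\vec\sigma+(p-1)\vec e$. Choose multiplicities $m_k=1+p\mu_k$ with $0\le\mu_k\le\sigma_k$.

For an integer $s\ge0$, the polynomial $x^{\vec\rho}\Pi_s$ is a product of $N$ nonzero linear forms with nonnegative coefficients, where $Kp\le N\le(K+M)p$. By (\ref{EQU:int}), $g(s)=\E[x^{\vec\rho}\Pi_s]$ is the normalizing constant of a network of the permitted kind. It is an integer polynomial in $s$. With $\tau=p^{K+1}$, equation (\ref{EQU:diff}) applied to $g(\tau s)$ gives
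\[
\sum_{l=0}^K(-1)^{K-l}\binom Klg(l\tau)\equiv K!\,\tau^K\,\E[x^{\vec\rho}\Pi]\pmod{\tau^{K+1}}.
\]
Since $K<p$, these $K+1$ networks give $\E[x^{\vec\rho}\Pi]$ modulo $p^{K+1}$.

Write any exponent that occurs in $x^{\vec\rho}\Pi$ as $p\vec\sigma'+\vec\rho'$, with $0\le\rho'_k<p$. By homogeneity $|\vec\sigma'|\ge|\vec\sigma|$, with equality exactly when all $\rho'_k=p-1$. The moment $(1+p\mu_k)_{p\sigma'_k+\rho'_k}$ equals $p^{\sigma'_k}(\mu_k+1)_{\sigma'_k}$ times a product of integers prime to $p$. When $\rho'_k=p-1$, that product is $(-1)^{\sigma'_k+1}$ modulo $p$, again by Wilson's theorem. Therefore
\[
\frac{\E[x^{\vec\rho}\Pi]}{p^{|\vec\sigma|}}\equiv(-1)^{|\vec\sigma|+M}\sum_{|\vec\sigma'|=|\vec\sigma|}\Bigl(\prod_k(\mu_k+1)_{\sigma'_k}\Bigr)\,[x^{p\vec\sigma'+(p-1)\vec e}]\bigl(x^{\vec\rho}\Pi\bigr)\pmod p .
\]
Take the finite difference of order $\sigma_k$ in each $\mu_k$. A term with $\vec\sigma'\ne\vec\sigma$ has some $\sigma'_k<\sigma_k$, and so it disappears. What remains is $(-1)^{|\vec\sigma|+M}\prod_k\sigma_k!$ times $[x^{\vec\alpha}]\Pi$, and this multiplier is invertible modulo $p$.

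The number of networks used and the value of $w$ are small, and $N$ is at most $p$ times a small factor. Lemma~\ref{LEM:hist} completes the proof.
\end{proof}

Permanents of fixed rank can be computed in polynomial time \cite{Bar96}. The same construction bounds the degree of that polynomial from below.

\begin{corollary}
Assume SETH, and fix $M\ge3$, $\varepsilon>0$ and $c>0$. The permanent of an $n\times n$ matrix of nonnegative $w$-bit integers with at most $M$ distinct columns cannot be computed in time $O(n^{M-1-\varepsilon}w^c)$.
\end{corollary}
\begin{proof}
Take as rows the coefficient vectors of the $Kp$ factors of $\Pi_s$, and repeat column $k$ exactly $\alpha_k$ times. The permanent is $(\prod_k\alpha_k!)\,[x^{\vec\alpha}]\Pi_s$. By (\ref{EQU:diff}), its values at $s=0,p,\dots,Kp$ determine $[x^{\vec\alpha}]\Pi$ modulo $p$.
\end{proof}

\subsection{Approximate Solution of Load-Dependent Models}
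The previous proofs use the last digits of $G$. With unrestricted rates, even the leading digit is expensive. We use the theorem of \cite{ABHS22} that, under SETH, Subset Sum with $M$ items and target $T$ cannot be solved in time $T^{1-\delta}M^{O(1)}$ for any $\delta>0$.

\begin{theorem}
\label{THM:approx}
Assume SETH, and fix $R\ge3$, $\varepsilon>0$ and $c>0$. For load-dependent networks with $R$ classes and arbitrary positive rates, no algorithm estimates $G$ within a factor of two in time $O(N^{R/2-\varepsilon}(Mw)^c)$.
\end{theorem}
\begin{proof}
Take $\varepsilon\le1/2$ and items in $\{1,\dots,T\}$. Let $\vec v_k$ be the vector of the $R$ digits of item $k$ in base $\lfloor T^{1/R}\rfloor+1$. There are at most $(M+1)^{R-1}$ patterns of carries. For each, we must decide whether some subset of the $\vec v_k$ sums to a given nonzero vector $\vec y\ge\vec0$ with $|\vec y|=O(MT^{1/R})$.

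Let $h$ be an integer to be chosen, $\lambda=h|\vec y|$ and $\vec N=\lambda\vec y$. Queue $k$ has demands $\vec v_k/|\vec v_k|$. Its weight is $1$ at $j=0$ and at $j=\lambda|\vec v_k|$, and $2^{-h}$ elsewhere. Since the demands of each queue sum to $1$, the coefficient $[z^{\vec N}]\prod_k(\vec D_k\cdot\vec z)^{j_k}$ is the probability that a sum of independent multinomial vectors equals $\vec N$.

Suppose that a subset sums to $\vec y$. A multinomial vector with an integer mean has this mean as its most likely value, so $G\ge(N+1)^{-RM}$. Suppose instead that no subset does. Then each of the at most $2^M$ terms of weight $1$ with $N$ jobs has a mean that differs from $\vec N$ by at least $\lambda$ in some class. Since $\lambda^2/N=h$, Hoeffding's inequality gives
\[
G\le2^{M}e^{-2h}+2^{-h}(N+1)^M .
\]
A suitable $h=O(M\log(2MT))$ separates the two cases by a factor greater than $4$. Moreover, $N=h|\vec y|^2\le T^{2/R}(M\log 2T)^{O(1)}$ and $w=O(h)$. The supposed algorithm would solve Subset Sum in time $T^{1-2\varepsilon/R}(M\log2T)^{O(1)}$, a contradiction.
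\end{proof}

\subsection{Comparison with Existing Algorithms}
{\em Growing $M$ and $R$}. MVA, RECAL and Theorem~\ref{THM:alg} attain the three bounds of Theorem~\ref{THM:main} with $\varepsilon=0$. For $M=R$, the cost estimates of \cite{Cas09}, which are quadratic in the order of the linear systems, are at least $16^R$ for the original MoM and $8^R$ for the multi-branched MoM, up to polynomial factors. The explicit recursion costs $4^R\cdot\poly$.

{\em Fixed $R$}. The exponent in Theorem~\ref{THM:R} is attained. In part (a), fast multiplication evaluates (\ref{EQU:ld}) with $MN^{R+o(1)}$ ring operations. In part (b), for each binary position, multiply in a balanced tree the factors $1-\vec D_k\cdot\vec z$ whose multiplicity has a one in that position. Combine these products by repeated squaring, truncating at degree $N$, and invert the result. This takes $w(M+N)^{R+o(1)}$ ring operations and no divisions.

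{\em Fixed $M$}. For the networks of Theorem~\ref{THM:M}, a balanced tree expands the homogeneous product in (\ref{EQU:int}) with $N^{M-1+o(1)}$ ring operations. The expectation is then taken term by term. Thus, under SETH, Theorems~\ref{THM:R} and~\ref{THM:M} give the exact exponents for residues of $G$. For the full integer, these algorithms pay a further factor of about $N$ for the length of the numbers, which our lower bounds do not account for.

\section{Conclusions}
\label{SEC:conclusions}
The equations of the multi-branched MoM can be solved explicitly, and this yields the exact solution of every load-independent network in time $\binom{M+R}{R}\cdot\poly$. Under SETH, no exact algorithm improves this bound, or those of MVA and RECAL, by a constant factor in the exponent on all networks. Under the same hypothesis, the saving that MoM achieves in the population has no counterpart for general load-dependent queues.

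Three questions remain. In Theorem~\ref{THM:main}, the ratio between $M$ and $R$ grows as $\varepsilon$ decreases, so we do not know whether the base $4$ is optimal when $M=R$. For approximating load-dependent models, the exponent of $N$ is only located between $R/2$ and $R$. Finally, our results place no limit on approximations of fixed accuracy for load-independent networks.

\end{document}
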